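# Search Directions and Optimal Conditioning in the Full Broyden Class of Quasi-Newton Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fix a positive-definite initial matrix and $m$ quasi-Newton pairs of positive curvature, and ask what can be achieved by choosing the $m$ Broyden parameters jointly. For a single linear system, the solutions obtained from the full Broyden class fill an explicit affine subspace, up to a null set. This yields an extension of Dixon's theorem to inexact line searches. If the pairs come from a full-memory, positive-definite Broyden method and the gradients are linearly independent, then the available search directions span a space of dimension exactly one plus the number of inexact searches. In contrast, deciding whether two prescribed secant equations can be met, or a given condition number reached, is complete for the existential theory of the reals. The conditioning problem is complete even for conjugate steps on a convex quadratic whose Hessian has two distinct eigenvalues. For general pairs, the best condition number is NP-hard to approximate within a factor $2^m$.

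## 1. Introduction

A quasi-Newton method for minimizing a smooth function $f:\mathbb R^n\to\mathbb R$ replaces the Hessian by a matrix assembled from the vectors $s_j=x_{j+1}-x_j$ and $y_j=g_{j+1}-g_j$, where $g_j=\nabla f(x_j)$. With $d_j=s_j^Ty_j$ and $b_j=s_j^TB_js_j$, the Broyden class consists of the updates

$$
B_{j+1}=B_j-\frac{B_js_js_j^TB_j}{b_j}+\frac{y_jy_j^T}{d_j}+\phi_jb_jw_jw_j^T,
\qquad w_j=\frac{y_j}{d_j}-\frac{B_js_j}{b_j}. \tag{1}
$$

The values $\phi_j=0$ and $\phi_j=1$ give the BFGS and DFP updates, and the values between them form the *restricted* class. The *full* class allows every real $\phi_j$ and includes the symmetric rank-one (SR1) update.

DeGuchy, Erway and Marcia [3] found a compact representation of $B_m$ in which each $\phi_j$ is arbitrary. A method that stores the pairs and their inner products can therefore revise all of its past parameters at a cost independent of $n$. This raises a question that we have not seen asked: *with the pairs held fixed, what does the freedom in $\phi=(\phi_0,\dots,\phi_{m-1})$ make possible?*

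In this paper, we show that the answer changes abruptly between one vector and two. The solutions of $B_m(\phi)r=z$ fill an affine subspace up to a null set, so the distance from a desired step to this set is found by linear least squares. For the pairs of a full-memory line-search method, the dimension is controlled by the number of inexact searches. On the other hand, prescribing $B_m(\phi)$ on two vectors, or minimizing its condition number, is as hard as solving arbitrary real polynomial systems. In the restricted class, even the problem with one vector is NP-complete.

The paper has six sections. Section 2 reviews earlier work. Section 3 describes the solutions of one linear system and gives an algorithm for recovering the parameters. Section 4 extends Dixon's theorem, Section 5 contains the hardness results, and Section 6 concludes.

### 1.1. Notation and assumptions

We assume that $B_0\succ0$ and that $d_j>0$ for $0\le j<m$, and we write $H_0=B_0^{-1}$. A vector $\phi\in\mathbb R^m$ is *admissible* if $b_j\ne0$ for all $j<m$. Every $\phi\in[0,1]^m$ is admissible and gives positive-definite matrices. We set $\kappa(B)=\lambda_{\max}(B)/\lambda_{\min}(B)$ if $B\succ0$, and $\kappa(B)=\infty$ otherwise. For an index set $J$, the space of vectors supported on $J$ is $\mathbb R^J$.

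The update (1) is unchanged when $s_j$ and $y_j$ are multiplied by the same nonzero scalar. It also commutes with the change of variables $(B,s,y)\mapsto(T^{-T}BT^{-1},Ts,T^{-T}y)$.

In complexity statements, all data are rational and written in binary. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of a system of polynomial equations and inequalities. It contains NP.

## 2. Known results on the choice of parameters

Let $S$ and $Y$ have columns $s_j$ and $y_j$, and let $L$ and $D$ be the strictly lower triangular and diagonal parts of $S^TY$. When no update is SR1, the representation in [3] reads

$$
B_m=B_0+\Psi\begin{pmatrix}-S^TB_0S+\Gamma&-L+\Gamma\\-L^T+\Gamma&D+\Gamma\end{pmatrix}^{-1}\Psi^T,
\qquad \Psi=(B_0S\ \ Y), \tag{2}
$$

where $\Gamma$ is diagonal with entries $\gamma_j=-\phi_jb_jd_j/((1-\phi_j)d_j+\phi_jb_j)$. Thus all of the freedom lies in one diagonal matrix. This observation motivates both halves of the paper.

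Dixon [5] proved that under exact line searches the search direction depends on the parameters only through a scalar factor. Ek and Forsgren [6] and Bourhis et al. [1] describe this factor, the latter for quadratics. Nazareth [10] obtained analogues of Dixon's theorem for inexact searches by redefining the search direction. We keep the usual direction and determine how far the theorem then fails.

Davidon [2] minimized the condition number of $B_1$ relative to $B_0$, obtaining a piecewise rational formula for $\phi_0$. Oren and Spedicato [13] and Dennis and Wolkowicz [4] treat related one-update problems. For several updates, Erway and Marcia [7] compute the spectrum for a given parameter, and Li [9] bounds the condition number of a safeguarded limited-memory BFGS matrix. We know of no earlier complexity result for the joint choice of parameters.

The closest work on complexity is that of Tunçel, Vavasis and Xu [15], who prove $\exists\mathbb R$-completeness of low-rank-plus-diagonal decomposition. They use Schur complements to let diagonal unknowns act off the diagonal, and triples of coordinates to freeze diagonal unknowns. Both ideas reappear, in a different form, in Section 5.

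## 3. Solutions of a linear system over the full Broyden class

The main result of this section describes the set

$$
\mathcal D(z)=\{B_m(\phi)^{-1}z:\ \phi\text{ admissible and }B_m(\phi)\text{ nonsingular}\}.
$$

We first isolate the part of (1) that does not involve the parameters. A *chain of length $k$* is a sequence of pairs of vectors $(r_j,q_j)$, $0\le j\le k$, such that $q_0=B_0r_0$ and, for $j<k$,

$$
r_{j+1}-r_j\in\mathbb Rs_j,\qquad q_{j+1}-q_j\in\mathbb Ry_j,\qquad y_j^Tr_{j+1}=s_j^Tq_{j+1}. \tag{3}
$$

Chains form a linear space. For admissible $\phi$, a chain is a *$\phi$-chain* if also

$$
(1-\phi_j)d_j\,s_j^Tq_j+\phi_jb_j\,y_j^Tr_j=0\qquad(j<k). \tag{4}
$$

**Lemma 1.** *Let $\phi$ be admissible and $k\le m$. For every $r$, exactly one $\phi$-chain of length $k$ has $r_k=r$. It depends linearly on $r$ and satisfies $q_j=B_jr_j$ for all $j$. This holds for any symmetric $B_0$.*

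**Proof.** Suppose that $q_j=B_jr_j$, and write $r_j=r_{j+1}-as_j$ and $q_{j+1}=q_j+cy_j$. Then (4) and the last condition in (3) hold if and only if

$$
a=(1-\phi_j)\frac{s_j^TB_jr_{j+1}}{b_j}+\phi_j\frac{y_j^Tr_{j+1}}{d_j},\qquad
c=\Big(1+\phi_j\frac{b_j}{d_j}\Big)\frac{y_j^Tr_{j+1}}{d_j}-\phi_j\frac{s_j^TB_jr_{j+1}}{d_j}.
$$

With these values, expanding (1) gives

$$
q_{j+1}=B_jr_{j+1}-aB_js_j+cy_j=B_{j+1}r_{j+1}.
$$

By induction, every $\phi$-chain satisfies $q_j=B_jr_j$. The formula for $a$ then determines $r_{k-1},\dots,r_0$ linearly from $r_k$. Conversely, the vectors so determined, together with $q_j=B_jr_j$, form a $\phi$-chain. $\square$

The chains of length $m$ with $q_m=z$ are parametrized freely by the numbers $u_j=s_j^Tq_j/d_j$. Indeed, they are generated by

$$
\begin{aligned}
q_j&=q_{j+1}-\big(s_j^Tq_{j+1}/d_j-u_j\big)y_j, && j=m-1,\dots,0,\\
r_0&=H_0q_0,\qquad r_{j+1}=r_j+\big(s_j^Tq_{j+1}-y_j^Tr_j\big)s_j/d_j, && j=0,\dots,m-1.
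\end{aligned} \tag{5}
$$

For $u=0$, this is Nocedal's two-loop recursion for BFGS [11]. Put $\eta_j=y_j^Tr_j/d_j$. Since (5) is affine in $u$, we can write

$$
r_m=\bar r+Uu,\qquad \eta=\bar\eta+Pu, \tag{6}
$$

where $\bar r$ is the BFGS solution, $U\in\mathbb R^{n\times m}$ and $P\in\mathbb R^{m\times m}$. Condition (4) becomes

$$
(1-\phi_j)d_ju_j+\phi_jb_j(\bar\eta+Pu)_j=0. \tag{7}
$$

Let $J$ be the smallest index set that contains the support of $\bar\eta$ and contains $j$ whenever $P_{ji}\ne0$ for some $i\in J$.

**Theorem 1.** *The set $\mathcal D(z)$ is contained in the affine space $\bar r+U\mathbb R^J$ and contains almost every point of it. More precisely, for all $u\in\mathbb R^J$ outside a proper algebraic subset, the recursion*

$$
\phi_j=\frac{d_ju_j}{d_ju_j-b_j\eta_j}\quad(j\in J),\qquad \phi_j=0\quad(j\notin J) \tag{8}
$$

*defines an admissible $\phi$ for which every $B_j$ is nonsingular and $B_m^{-1}z=\bar r+Uu$.*

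**Proof.** Let $\phi$ be admissible with $B_m$ nonsingular. By Lemma 1, exactly one $\phi$-chain has $q_m=z$, so the square linear system (7) is nonsingular. Its equations with $j\notin J$ are homogeneous and involve only the unknowns $u_i$ with $i\notin J$. The system is therefore block triangular, and those unknowns vanish. This proves the inclusion.

For the converse, take $\phi\in\mathbb R^J$ near zero, so that every $B_j\succ0$. Put

$$
\sigma_j=\frac{\phi_jb_j}{(1-\phi_j)d_j},\qquad \Sigma=\operatorname{diag}(\sigma_j).
$$

The map $\phi\mapsto\sigma$ is a local diffeomorphism of $\mathbb R^J$ at zero. Equation (7) reads $u=-\Sigma\eta$, and hence

$$
\eta=\sum_{l\ge0}(-P\Sigma)^l\bar\eta .
$$

Given $j\in J$, choose a shortest sequence $i_0,\dots,i_l=j$ for which the product $P_{i_li_{l-1}}\cdots P_{i_1i_0}\bar\eta_{i_0}$ is nonzero. In a shortest sequence, the position of each index equals its distance from the support of $\bar\eta$. No reordering of these indices therefore gives a nonzero product. It follows that the coefficient of $\sigma_{i_0}\cdots\sigma_{i_{l-1}}$ in $\eta_j$ is nonzero.

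Consequently, on a nonempty open set of small $\phi\in\mathbb R^J$, we have $\eta_j\neq0$ for all $j\in J$. On this set the denominator in (8) equals $-b_j\eta_j/(1-\phi_j)\ne0$, and (8) recovers $\phi$ from $u$. Thus $\phi\mapsto u$ has a smooth left inverse, and its image contains an open subset of $\mathbb R^J$.

By induction on $j$, the denominators in (8), the numbers $b_j$ and the determinants $\det B_{j+1}$ are rational functions of $u$ that do not vanish identically. Outside a proper algebraic subset, they are all defined and nonzero. There (7) holds, and Lemma 1 gives $B_m(\bar r+Uu)=z$. $\square$

When $J$ contains every index, the theorem has a simple reading. Up to a null set, the full Broyden class produces exactly the outputs of the two-loop recursion when the multiples of $y_j$ subtracted in the first loop are arbitrary.

### 3.1. Computing $\phi$

Theorem 1 gives the following method for approximating a desired vector $r^\circ$.

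**Algorithm 1.**

1. Run (5) for $u=0$ and for each unit vector $u$ to obtain $\bar r,\bar\eta,U$ and $P$.
2. Find $J$ by a graph search in the nonzero pattern of $P$.
3. Minimize $\|\bar r+Uu-r^\circ\|_2$ over $u\in\mathbb R^J$.
4. For $j=0,\dots,m-1$, compute $b_j$ by [3, Algorithm 1] and then $\phi_j$ by (8).

The value found in step 3 is exactly the distance from $r^\circ$ to $\mathcal D(z)$. If the minimizer lies in the exceptional set, an arbitrarily small generic perturbation of $u$ makes step 4 valid. When $B_0$ is a multiple of the identity, the cost is $O(nm^2+m^3)$ arithmetic operations. The resulting matrix need not be positive definite.

## 4. Inexact line searches

In this section, the pairs come from the first $m$ iterations of a Broyden method with parameters $\phi^*$. We assume that its matrices $B_0^*=B_0,B_1^*,\dots,B_m^*$ are positive definite, with inverses $H_j^*$, and that

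$$
s_j=-\alpha_jH_j^*g_j,\qquad \alpha_j>0,\qquad y_j=g_{j+1}-g_j .
$$

Search $j$ is *exact* if $s_j^Tg_{j+1}=0$. Let $m_{\rm in}$ be the number of inexact searches among $j=0,\dots,m-1$.

**Theorem 2.** *In this setting, the span $\mathcal W$ of $\mathcal D(g_m)$ satisfies*

$$
\dim\mathcal W\le 1+m_{\rm in}.
$$

*If $g_0,\dots,g_m$ are linearly independent, then equality holds, and almost every vector of $\mathcal W$ is a scalar multiple of $B_m(\phi)^{-1}g_m$ for some admissible $\phi$.*

**Proof.** Let $\mathcal U_k$ be the space of endpoints $r_k$ of chains of length $k$ with $q_k=0$. By Lemma 1, the endpoints of the chains with $q_k=q$ form the affine space $H_k^*q+\mathcal U_k$. Define

$$
\mathcal W_k=\mathcal U_k+\mathbb RH_k^*g_k,\qquad \mathcal Z_k=\mathcal W_k+\mathbb RH_k^*y_k .
$$

Then $\dim\mathcal W_0=1$ and $\mathcal W\subseteq\mathcal W_m$.

Since $s_k$ is parallel to $H_k^*g_k$, the conditions (3) give

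$$
\mathcal U_{k+1}=\mathcal Z_k\cap y_k^\perp .
$$

This is a hyperplane of $\mathcal Z_k$, because $s_k\in\mathcal Z_k$ and $d_k\ne0$. Moreover, Lemma 1 and (3) give

$$
H_{k+1}^*g_{k+1}\in H_k^*(g_k+\mathbb Ry_k)+\mathbb Rs_k\subseteq\mathcal Z_k,
\qquad y_k^TH_{k+1}^*g_{k+1}=s_k^Tg_{k+1}.
$$

Hence

$$
\mathcal W_{k+1}=\begin{cases}\mathcal Z_k\cap y_k^\perp&\text{if search $k$ is exact,}\\ \mathcal Z_k&\text{otherwise.}\end{cases}
$$

As $\dim\mathcal Z_k\le\dim\mathcal W_k+1$, the upper bound follows.

Now assume that the gradients are independent, and let $\mathcal G_k=H_0\operatorname{span}\{g_0,\dots,g_k\}$. Every chain satisfies

$$
r_k\in H_0q_k+\operatorname{span}\{H_0y_i,\ s_i:\ i<k\}.
$$

By induction $s_k\in\mathcal G_k$, and so $r_k\in H_0q_k+\mathcal G_k$. In particular, $\mathcal W_k\subseteq\mathcal G_k$, while $H_k^*y_k\in H_0g_{k+1}+\mathcal G_k$ lies outside $\mathcal G_k$. Thus $\dim\mathcal Z_k=\dim\mathcal W_k+1$ for every $k$, and $\dim\mathcal W_m=1+m_{\rm in}$.

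We next show that the set $J$ for $z=g_m$ contains every index. Suppose not, and let $k$ be the largest index outside $J$. In (5), choose $u_{m-1},\dots,u_{k+1}$ so that $q_j=g_j$ for $j>k$, and set $u_k=0$. Then

$$
q_k=g_k-(s_k^Tg_k/d_k)\,y_k .
$$

Choose $u_0,\dots,u_{k-1}$ so that the initial part of the chain is the $\phi^*$-chain with $r_k=H_k^*q_k$. These numbers are the unique solution of the equations (7) with $j<k$ and $\phi=\phi^*$, the other entries of $u$ being fixed. Since $u_k=0$, the block-triangular argument of Theorem 1 gives $u\in\mathbb R^J$. Hence $\eta_k=0$. However,

$$
d_k\eta_k=y_k^TH_k^*q_k=\frac{(s_k^TB_k^*s_k)(y_k^TH_k^*y_k)-d_k^2}{\alpha_kd_k}>0
$$

by the Cauchy–Schwarz inequality, which is strict because $y_k$ is not parallel to $B_k^*s_k=-\alpha_kg_k$. This is a contradiction.

By Theorem 1, $\mathcal D(g_m)$ now contains almost every point of $H_m^*g_m+\mathcal U_m$. This affine space is either $\mathcal W_m$ itself or a hyperplane of $\mathcal W_m$ that misses the origin. In both cases $\mathcal W=\mathcal W_m$, and the last assertion follows. $\square$

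The case $m_{\rm in}=0$ is Dixon's statement that all the directions are parallel. At the other extreme, suppose that every search is inexact and the gradients are independent. Then almost every line through the origin in $H_0\operatorname{span}\{g_0,\dots,g_m\}$ is the search line of some Broyden matrix built from the same pairs.

## 5. Optimal conditioning

In this section, we encode polynomial systems in the Broyden parameters. We begin with two elementary properties of (1), the second of which is the familiar hereditary property.

**Lemma 2.** *(a) If $s_j=y_j$ is the first unit vector, then (1) maps*

$$
\begin{pmatrix}b&c^T\\c&R\end{pmatrix}\quad\text{to}\quad\begin{pmatrix}1&0\\0&R-(1-\phi_j)cc^T/b\end{pmatrix}.
$$

*(b) If $G\succ0$, the steps are $G$-conjugate and $y_j=Gs_j$, then $B_ms_j=y_j$ for all $j<m$ and all admissible $\phi$.*

**Proof.** In (a), $w_j=(0,-c/b)$, and the formula follows. In (b), suppose that $B_js_i=y_i$ for some $i<j$. Then $s_i$ is orthogonal to both $y_j$ and $B_js_j$, so $B_{j+1}s_i=y_i$. Since also $B_{j+1}s_j=y_j$, induction completes the proof. $\square$

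By (b), a prefix of $n$ conjugate pairs turns $B_0=I$ into any given rational $G\succ0$, whatever admissible parameters are used. We call this *loading* $G$.

A *standard instance* has $s_j=y_j$ equal to the first $m$ unit vectors, in order, and

$$
B_0=G=\begin{pmatrix}G_{11}&C^T\\C&R\end{pmatrix},\qquad G_{11}\in\mathbb R^{m\times m}.
$$

By Lemma 2(a), $B_m=\operatorname{diag}(I_m,\widehat B)$ for some $\widehat B$. If $G_{11}$ is block diagonal, then $\widehat B$ is $R$ minus one term for each block. We use two kinds of block.

A *single* is a block $(1)$. If its column in $C$ is $c$ and its parameter is $\psi$, it subtracts $(1-\psi)cc^T$.

A *double* is a block $\left(\begin{smallmatrix}1&1/2\\1/2&1\end{smallmatrix}\right)$ with columns $c,c'$ and parameters $\psi,\psi'$. Put $t=1-\psi$ and $\omega=(1-\psi')/(1-t/4)$. Two applications of Lemma 2(a) show that it subtracts

$$
t\,cc^T+\omega\big(c'-\tfrac t2c\big)\big(c'-\tfrac t2c\big)^T=(c\ \ c')\,K\,(c\ \ c')^T,\qquad
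K=\begin{pmatrix}t+\omega t^2/4&-\omega t/2\\-\omega t/2&\omega\end{pmatrix}. \tag{9}
$$

Let $\mathcal V\subseteq\mathbb R^N$ be the set of real solutions of a finite system of equations with rational coefficients, each of the form

$$
\sum_{i=1}^N(a_it_i+a_i't_i^2)=a_0 . \tag{10}
$$

**Lemma 3.** *Suppose that $\mathcal V\subseteq[0,1]^N$. In polynomial time, one can construct a standard instance with $\frac14I\prec G\prec4I$, and two vectors $z_1,z_2$, with the following properties.*

*(a) If $B_mz_1=z_1$ and $B_mz_2=z_2$ for some admissible $\phi$, then $\mathcal V\ne\emptyset$.*

*(b) The set $\Phi$ of admissible $\phi$ with $B_m=I$ lies in $[0,1]^m$. It is the image of $\mathcal V$ under a polynomial map whose components include $1-t_1,\dots,1-t_N$.*

**Proof.** We use one double for each variable, with matrix $K^i$ as in (9). If $2K^i_{22}=1$, then

$$
t_i=-4K^i_{12},\qquad t_i^2=8K^i_{11}+32K^i_{12}.
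$$

Make these substitutions in (10), and append the equations $2K^i_{22}=1$. The result is a linear system

$$
\sum_i\operatorname{tr}(A_{\nu i}K^i)=\rho_\nu,\qquad \nu=1,\dots,k, \tag{11}
$$

with rational $2\times2$ matrices $A_{\nu i}$. It holds exactly when $t\in\mathcal V$ and every $\omega_i=1/2$.

Partition symmetric matrices $F$ of order $2(k+1)$ into $2\times2$ blocks $F_{\mu\nu}$, $0\le\mu,\nu\le k$. For $\nu\ge1$, put $\ell_\nu(F)=\operatorname{tr}F_{\nu0}$, and let $\mathcal N$ be the common kernel of these functionals. Write $e_{\nu1},e_{\nu2}$ for the unit vectors of block $\nu$. Let $c_l$ run through the following vectors:

- all the vectors $e_{\nu1}$ and $e_{\nu2}$;
- all sums of two distinct such vectors, except $e_{01}+e_{\nu1}$ and $e_{02}+e_{\nu2}$;
- the vectors $e_{01}+e_{02}+e_{\nu1}-e_{\nu2}$ for $\nu\ge1$.

The matrices $c_lc_l^T$ of the first two kinds form a basis for the matrices in which each $F_{\nu0}$, $\nu\ge1$, has zero diagonal. The third kind supplies the diagonal $(1,-1)$. Together they form a basis of $\mathcal N$.

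Let $C_i$ be the block column with blocks $I_2,A_{1i},\dots,A_{ki}$. Then $\ell_\nu(C_iK^iC_i^T)=\operatorname{tr}(A_{\nu i}K^i)$. Fix a rational symmetric $F^\circ$ with $\ell_\nu(F^\circ)=\rho_\nu$ for all $\nu$.

For positive rationals $\epsilon,\Lambda,\tau$, take doubles with columns $\epsilon C_i$, followed by singles with columns $\epsilon\Lambda c_l$ and parameters $\psi_l$. Set $R=I+\epsilon^2(F^\circ+\tau\sum_lc_lc_l^T)$. Then $\widehat B=I+\epsilon^2F$, where

$$
F=F^\circ-\sum_iC_iK^iC_i^T+\sum_l\big(\tau-\Lambda^2(1-\psi_l)\big)c_lc_l^T . \tag{12}
$$

Thus $\ell_\nu(F)$ is the residual of equation $\nu$ in (11).

Take $z_1=(0,e_{01})$ and $z_2=(0,e_{02})$. If $B_m$ fixes both, then every $F_{\nu0}$ vanishes, so (11) holds. This proves (a).

If (11) holds, then $\sum_iC_iK^iC_i^T-F^\circ$ lies in $\mathcal N$. It therefore equals $\sum_l\beta_l(t)c_lc_l^T$ for computable quadratic polynomials $\beta_l$. Hence $F=0$ exactly when, for some $t\in\mathcal V$, double $i$ has parameters $1-t_i$ and $\frac12+\frac18t_i$, and

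$$
\psi_l=1-\big(\tau-\beta_l(t)\big)/\Lambda^2 .
$$

Compute a bound $\bar\beta$ for all $|\beta_l|$ on $[0,1]^N$. Choose $\Lambda^2\ge2\bar\beta$ and $\tau=\Lambda^2/2$. Then all these parameters lie in $[0,1]$.

Finally, the spectrum of $\operatorname{diag}(G_{11},I)$ lies in $[\frac12,\frac32]$. Choosing $\epsilon$ so that $G$ differs from this matrix by less than $\frac14$ in norm completes the proof. $\square$

We now transfer this construction to the condition number, using only pairs from one quadratic.

**Theorem 3.** *Let a system (10) have solution set $\mathcal V\subseteq[0,1]^N$. In polynomial time, one can construct a rational symmetric matrix $A$ whose only eigenvalues are $\frac14$ and $4$, and rational $A$-conjugate steps $s_j$, such that the following hold for $y_j=As_j$ and $B_0=I$.*

*(a) For every admissible $\phi$, $\kappa(B_m)\ge16$, with equality if and only if $B_m=A$.*

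*(b) The admissible $\phi$ with $B_m=A$ are exactly the vectors of the set $\Phi$ in Lemma 3, extended by ones. In particular, they form a subset of $[0,1]^m$ homeomorphic to $\mathcal V$.*

**Proof.** Let the instance of Lemma 3 have dimension $n_0$ and $m_0$ steps. We first construct an instance with orthogonal steps, $y_j=s_j$, and an initial matrix $\widetilde G$ whose only eigenvalues are $\frac14$ and $4$. We then change variables.

*Construction.* Find rational rectangular matrices $Q_1,Q_2$ with

$$
Q_1^TQ_1=\tfrac1{15}(4G-I),\qquad Q_2^TQ_2=\tfrac1{15}(16I-4G).
$$

Both right-hand sides are positive definite. The factors can be found in polynomial time from $LDL^T$ factorizations, since the binary expansion of $ab$ writes a pivot $a/b=ab/b^2$ as a sum of polynomially many rational squares.

Stack $Q_1$ above $Q_2$ to form $Q$, and let $\widetilde G=\operatorname{diag}(4I,\frac14I)$ be partitioned conformally. Then $Q^TQ=I$ and $Q^T\widetilde GQ=G$. Let $\mathcal X$ be the range of $Q$, and choose a rational orthogonal basis of its orthogonal complement $\mathcal E$.

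For each vector $e$ of this basis, adjoin four new coordinates with unit vectors $p_1,p_2,h_1,h_2$. Extend $\widetilde G$ by

$$
\widetilde Gh_i=h_i+\tfrac32p_i,\qquad \widetilde Gp_i=\tfrac32h_i+\tfrac{13}4p_i .
$$

Each new $2\times2$ block has eigenvalues $\frac14$ and $4$. Let $\mathcal P$ and $\mathcal H$ be the spans of all the vectors $p_i$ and all the vectors $h_i$, respectively.

The *old* steps are the images under $Q$ of the $m_0$ original steps. They are followed, for each $e$, by the three *new* steps

$$
e+p_1,\qquad e-\mu p_1+p_2,\qquad e-\mu p_1-(\mu+\mu^2)p_2,\qquad\text{where }\mu=e^Te .
$$

These form an orthogonal basis of $\operatorname{span}\{e,p_1,p_2\}$, and none is orthogonal to $e$ or to $p_1$.

Let $B'$ be the matrix after the old steps, and let $B$ be the final matrix. Compressing (1) by $Q$ shows that $Q^TB'Q$ is the final matrix of the original instance. On $\mathcal P\oplus\mathcal H$, the matrix $B'$ still acts as $\widetilde G$.

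*If $B=I$, then every new parameter equals one.* Apply Lemma 1 to the new steps, with initial matrix $B'$. The $\phi$-chain ending at $(v,v)$ starts at a pair $(r,q)$, where $r$ is linear in $v$ and $q=B'r$. Both $r-v$ and $q-v$ lie in $\mathcal E\oplus\mathcal P$. Since the steps are orthogonal, (4) becomes

$$
(1-\phi_j)d_j\,s_j^Tq+\phi_jb_j\,s_j^Tr=0 \tag{13}
$$

for every new step. We have $h_i^Tq=h_i^Tv=h_i^Tr$, and also $h_i^Tq=h_i^Tr+\frac32p_i^Tr$. Therefore

$$
r\perp\mathcal P\qquad\text{and}\qquad p_i^Tq=\tfrac32h_i^Tv .
$$

Fix $e$ and its triple of steps. By linearity, some nonzero $v\in\operatorname{span}\{h_1,h_2\}$ has $e^Tr=0$. For this $v$, the vector $r$ is orthogonal to all three steps, while $q$ is not. By (13), one of the three parameters equals one.

For that step, (13) gives $s_j^Tr=0$ for *every* $v$, and so $e^Tr=0$. Since $e$ was arbitrary, $r\perp\mathcal E\oplus\mathcal P$ for every $v$. Taking $v=h_1$ now gives $r=h_1$ and $q=h_1+\frac32p_1$. By (13), all three parameters of the triple equal one.

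Conversely, suppose that every new parameter equals one. By Lemma 2(a), $B$ is the direct sum of the compression of $B'$ to $\mathcal X$ and the identity on $\mathcal E\oplus\mathcal P\oplus\mathcal H$. Thus $B=I$ exactly for the parameters described in (b).

*Change of variables.* The matrix $T=\frac25(\widetilde G+I)$ is rational and symmetric, and $T^2=\widetilde G$. Replace each pair $(s_j,s_j)$ by $(Ts_j,T^{-1}s_j)$. The initial matrix becomes $I$, and the final matrix becomes $B_m=T^{-1}BT^{-1}$. The transformed steps are conjugate for $A=\widetilde G^{-1}$, and $B_m=A$ if and only if $B=I$. This proves (b).

*The condition number.* Let $\mathcal S$ be the span of the steps before the change of variables. By Lemma 2(b), $B-I$ vanishes on $\mathcal S$. Let $\mathcal L_+$ and $\mathcal L_-$ be the eigenspaces of $\widetilde G$ for $4$ and $\frac14$.

Each eigenspace has dimension at least $n_0+\dim\mathcal H$, while $\mathcal S$ has codimension $n_0-m_0+\dim\mathcal H$. Both eigenspaces therefore meet $\mathcal S$ nontrivially. Hence $\frac14$ and $4$ are eigenvalues of $B_m$, and $\kappa(B_m)\ge16$.

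If equality holds, then $\frac14\widetilde G\preceq B\preceq4\widetilde G$. The quadratic form of $B-I$ is then nonnegative on $\mathcal L_++\mathcal S$ and nonpositive on $\mathcal L_-+\mathcal S$.

Now $\mathcal S^\perp\subseteq\mathcal X\oplus\mathcal H$. The compression of $\widetilde G$ to the latter space is $\operatorname{diag}(G,I)$, whose spectrum lies strictly between $\frac14$ and $4$. Thus

$$
(\mathcal L_\pm+\mathcal S)^\perp=\mathcal L_\mp\cap\mathcal S^\perp=\{0\}.
$$

It follows that $B=I$, that is, $B_m=A$. Since $\kappa(A)=16$, this proves (a). $\square$

**Corollary 1.** *Let $B_0=I$. Each of the following problems is $\exists\mathbb R$-complete, whether $\phi$ ranges over all admissible vectors or over $[0,1]^m$.*

*(i) Decide whether $\kappa(B_m(\phi))\le16$ for some $\phi$.*

*(ii) Given $A$, decide whether $B_m(\phi)=A$ for some $\phi$.*

*(iii) Given $r,z,r',z'$, decide whether $B_m(\phi)r=z$ and $B_m(\phi)r'=z'$ for some $\phi$.*

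*Problems (i) and (ii) remain complete for conjugate steps on a quadratic whose Hessian $A$ has only the eigenvalues $\frac14$ and $4$.*

**Proof.** For membership, treat the entries of all the $B_j$ as unknowns. The condition in (i) says that $B_m-\lambda I$ and $16\lambda I-B_m$ are Gram matrices for some $\lambda>0$.

For hardness, Schaefer [14] proved that it is $\exists\mathbb R$-complete to decide whether integer polynomials of degree at most two have a common zero in the unit ball. Add a slack variable to replace the ball by the equation of a sphere. Remove each mixed product by introducing $x_{ij}=x_i+x_j$ and using $2x_ix_j=x_{ij}^2-x_i^2-x_j^2$. Substituting $x=4t-2$ for every variable gives a system (10) with $\mathcal V\subseteq[0,1]^N$. Theorem 3 gives (i) and (ii). Lemma 3, preceded by loading $G$, gives (iii). $\square$

After variables are introduced for monomials and rescaled, the same substitutions apply to any nonempty compact real algebraic set defined over $\mathbb Q$. Every such set is therefore homeomorphic to a set of optimally conditioned parameter vectors.

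For example, $x^5-x-1$ has one real root and Galois group $S_5$. It yields rational data whose unique optimal $\phi$ cannot be expressed by radicals. Thus Davidon's formula has no analogue in radicals for a general number of updates.

### 5.1. Approximate conditioning

For general pairs, the difficulty persists when only a rough answer is required. The instances in this subsection use loading, so their steps are linearly dependent and need not come from one quadratic. We use the NP-completeness of subset sum and of the vertex-disjoint paths problem [8].

**Theorem 4.** *Let $B_0=I$, and fix a positive integer $c$. For general rational pairs with $d_j>0$, it is NP-hard to approximate $\inf_\phi\kappa(B_m(\phi))$ within a factor $2^{m^c}$. This holds both over all admissible $\phi$ and over $[0,1]^m$.*

**Proof.** In both cases we construct a standard instance and load its matrix $G$. Note that $1$ is then an eigenvalue of the final matrix.

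**Case (a): the full class.** Given positive integers $a_0,\dots,a_N$, apply the construction of Lemma 3 to

$$
t_i^2-t_i=0\quad(1\le i\le N),\qquad \sum_{i=1}^Na_it_i=a_0 .
$$

This time take $\Lambda=1$ and let $\epsilon$ be a large integer. Since $\sum_lc_lc_l^T\succeq I$, we can choose $\tau$ large enough that $G\succ0$. The singles have $b_j=1$, so their parameters are unrestricted. If the subset-sum instance is solvable, then $F=0$ is attainable in (12), and the optimal condition number is $1$.

Put $\delta=1/(2+13\sum_{i\ge1}a_i)$, and suppose that some admissible $\phi$ has $|\ell_\nu(F)|\le\delta$ for all $\nu$. For one double, write $v=-4K_{12}$. Then

$$
2K_{22}=1+\delta_1,\qquad 8K_{11}=9v+\delta_2,\qquad |\delta_1|,|\delta_2|\le\delta .
$$

By (9), $v=2\det K$, which gives

$$
v^2-v=9\delta_1v+(1+\delta_1)\delta_2,\qquad\text{so}\qquad |v|\,|v-1|\le9\delta|v|+2\delta .
$$

Considering $|v|\ge\frac12$ and $|v|<\frac12$ separately shows that $v$ is within $13\delta$ of $1$ or of $0$. Rounding these numbers gives $t\in\{0,1\}^N$ with

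$$
\Big|\sum_{i\ge1} a_it_i-a_0\Big|\le\delta\Big(1+13\sum_{i\ge1}a_i\Big)<1,
$$

and hence a solution of the subset-sum instance.

Therefore, if the instance is unsolvable, some off-diagonal entry of $\widehat B$ exceeds $\epsilon^2\delta/2$ in absolute value. Then $\kappa\ge\epsilon^2\delta/2$ for every admissible $\phi$.

**Case (b): the restricted class.** Put $\sigma_j=\phi_jb_j/(1-\phi_j)$. As $\phi$ ranges over the unit cube, the $\sigma_j$ range independently over $[0,\infty]$. Since $(1-\phi_j)/b_j=1/(b_j+\sigma_j)$, repeated use of Lemma 2(a) gives

$$
z^T\widehat Bz=\min_\xi\Big\{(\xi,z)^TG(\xi,z)+\sum_j\sigma_j\xi_j^2\Big\}, \tag{14}
$$

where $\sigma_j=\infty$ forces $\xi_j=0$.

Take a graph with at most $N\ge2$ vertices, at most $N$ edges, and distinct terminals $v_i,v_i'$. The question is whether there are vertex-disjoint paths joining each $v_i$ to $v_i'$. Let $E$ be an oriented incidence matrix, and let $M$ be a large integer. Index $\xi$ by the edges, give $z$ two coordinates $z_i,z_i'$ for each terminal pair, and define $G\succ0$ by

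$$
(\xi,z)^TG(\xi,z)=\Big\|E\xi-\sum_i\big(z_ie_{v_i}+Mz_i'(e_{v_i}-e_{v_i'})\big)\Big\|^2+\frac{\|\xi\|^2}{M^2}+\sum_i\Big(\frac{z_i^2}{M^2}+z_i'^2\Big).
$$

We call the vector inside the first norm the residual.

Suppose that the paths exist. Put $\sigma_j=0$ on their edges and $\sigma_j=\infty$ elsewhere. Sending flow $Mz_i'$ along path $i$ shows that $\widehat B\preceq(N+1)I$. For every permitted $\xi$, the residual sums to $-z_i$ over the vertices of path $i$, and so $\widehat B\succeq N^{-1}I$. Hence $\kappa\le N(N+1)$.

Suppose that the paths do not exist. Fix any $\sigma$, and call an edge *cheap* if $\sigma_j\le1/M$.

If some $v_i$ and $v_i'$ are not joined by cheap edges, take $z_i'=1$ and all other coordinates zero. Sum the residual over the vertices reachable from $v_i$ by cheap edges. This expresses $M$ as a signed sum of at most $N$ residual entries and at most $N$ flows on edges that are not cheap. One of these has magnitude at least $M/(2N)$, so (14) gives $\lambda_{\max}(\widehat B)\ge M/(4N^2)$.

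Otherwise, every pair is joined by a cheap path, and two of these paths meet. Some $v_i$ and $v_l$ with $i\ne l$ are then joined by a cheap path. Take $z_i=1$, $z_l=-1$ and all other coordinates zero, and send a unit flow along that path. Then (14) gives $\lambda_{\min}(\widehat B)\le2N/M$. In either event, $\kappa\ge M/(4N^2)$.

In both cases, the total number $m$ of pairs is polynomial in the size of the original instance and independent of $\epsilon$ and $M$. These integers can therefore be chosen with polynomially many bits so that the gap exceeds $(2^{m^c})^2$. $\square$

### 5.2. One equation in the restricted class

The last result shows that the full class is essential to Algorithm 1. Its sign description is analogous to the Oettli–Prager description of interval linear systems [12].

**Theorem 5.** *For $B_0=I$ and general rational pairs with $d_j>0$, it is NP-complete to decide whether given vectors $r,z$ satisfy $B_m(\phi)r=z$ for some $\phi\in[0,1]^m$.*

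**Proof.** When $b_j,d_j>0$, equation (7) has a solution $\phi_j\in[0,1]$ exactly when $u_j\eta_j\le0$. Choosing the parameters in order and using Lemma 1, we see that the answer is yes exactly when some $u$ satisfies $\bar r+Uu=r$ and $u_j\eta_j\le0$ for all $j$. Once the signs are guessed, this is a linear program. Thus the problem is in NP.

For hardness, take a subset-sum instance $a_0,\dots,a_N$. Use one single with column $(4N,0,0)^T$, and $N$ doubles with

$$
C_i=\begin{pmatrix}4&1\\a_i&0\\0&a_i\end{pmatrix}.
$$

Let $R$ be a multiple of $I_3$ large enough that $G\succ0$, and load $G$. We prescribe the action of $B_m$ on one vector by requiring

$$
(R-\widehat B)(1,0,0)^T=\Big(16N,\ \ 4a_0,\ \ \sum_{i\ge1}a_i-a_0\Big)^T .
$$

Double $i$ contributes $C_i\zeta^i$, where $\zeta^i=K^i(4,1)^T$. By (9), $\zeta_2=\omega(1-2t)$ and $\zeta_1=4t-t\zeta_2/2$, with $0\le t\le1$ and $0\le\omega\le1/(1-t/4)$. Therefore

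$$
\zeta_1+4\zeta_2=4t+(4-t/2)(1-2t)\,\omega\le4 .
$$

The inequality is immediate for $t\ge\frac12$. For $t<\frac12$, it follows from $1-2t\le(1-t)(1-t/4)$. Equality holds only at $(t,\omega)=(1,0)$ and $(0,1)$, where $\zeta=(4,0)$ and $(0,1)$, respectively.

The last two components of the requirement imply $\sum_{i\ge1}a_i(\zeta_1^i+4\zeta_2^i)=4\sum_{i\ge1}a_i$. This forces equality for every double, and the $a_i$ with $\zeta^i=(4,0)$ then sum to $a_0$.

Conversely, a solution of the subset-sum instance gives parameters that satisfy the last two components. The doubles then contribute between $N$ and $16N$ to the first component. The single can contribute any amount in $[0,16N^2]$, so it supplies the remainder. $\square$

## 6. Conclusion

We determined what the joint choice of Broyden parameters can do to the solution of one linear system. Over the full class, the solutions fill an affine subspace up to a null set. Along a full-memory, positive-definite run with independent gradients, each inexact line search adds exactly one dimension to the span of the search directions. For two vectors, and for the condition number, the choice of parameters is $\exists\mathbb R$-complete.

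The hardness results concern growing $m$. They do not rule out optimization for a small fixed memory, and we do not claim that the hard pairs arise from a quasi-Newton run. All results assume exact arithmetic, and Algorithm 1 has not been tested numerically. Its stability, and its use inside limited-memory methods, remain to be studied.
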